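\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Policy Iteration for Linear Systems with i.i.d.\ Uncertainties:\\
Polynomial Iteration Bounds and State-feedback Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the number of steps of Hewer's policy iteration for discrete-time linear systems whose matrices are independent and identically distributed (i.i.d.) in time, with known finite second moments, and for quadratic costs with positive definite weights. Let $n$ be the state dimension, let the initial gain be mean-square stabilizing, and let its cost matrix be at most $\kappa\geq2$ times the state weight. We prove that the unmodified iteration reaches relative accuracy $\varepsilon$ in $O(n\log^2\kappa+\log\log(1/\varepsilon))$ steps. The global bounds known to us grow as a power of $\kappa$, and can therefore be exponential in the length of the data. The new bound is polynomial in that length, which is known to be impossible for policy iteration on finite Markov decision processes. The proof shows that a step can make little progress only near the optimum, with a threshold that depends on the stability margin only logarithmically. For deterministic matrices and $m$ inputs, the bound becomes $O(\log\kappa\,\log(m\kappa)+\log\log(1/\varepsilon))$, independently of $n$. A scalar example needs $\Omega(\log\kappa)$ steps. Finally, the same iteration yields a design procedure that needs no initial gain and stops if and only if a mean-square stabilizing gain exists. Its step count is polynomial in $n$ and in the logarithms of the optimal cost and of the open-loop gain.
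\end{abstract}

\section{Introduction}
When the matrices of a linear system are i.i.d.\ random variables, the state covariance obeys a deterministic linear recursion. Moussa, Peaucelle, Hosoe and Fiacchini \cite{Moussa2026} express this recursion through a Kronecker-based matrix $M(K)$, where $K$ is the feedback gain, and characterize mean-square stability by $\rho(M(K))<1$. Evaluating a given gain is thus a linear problem. Choosing the gain is not, since $M(K)$ is quadratic in $K$. They propose a sufficient Linear Matrix Inequality (LMI) that is smaller than the necessary and sufficient one of \cite{Hosoe2019}, at the price of some conservatism. This raises the question of whether design is much harder than evaluation. Can an optimal gain be obtained, without conservatism, by evaluating a small number of gains?

The classical candidate is policy iteration, due to Kleinman \cite{Kleinman1968} in continuous time and to Hewer \cite{Hewer1971} in discrete time. It computes the cost of the current gain and then moves to the gain that is greedy for that cost. It coincides with Newton's method for the Riccati equation, extends to multiplicative noise \cite{Damm2001,Freiling2003}, and underlies many data-driven control methods \cite{Bradtke1994}. Convergence is monotone and eventually quadratic. The length of the phase that precedes quadratic convergence is less well understood. For deterministic systems, the global bound of \cite{Fazel2018} is proportional to the ratio between the optimal stationary covariance and the covariance of the excitation, and \cite{Gravell2021} extends that analysis to multiplicative noise. This ratio is an effective horizon, which can be exponential in the number of digits of the data. In the critical case of closed-loop eigenvalues on the unit circle, an asymptotic linear rate is established in \cite{Guo1998}.

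For finite Markov decision processes, such a dependence cannot be made logarithmic. Policy iteration is polynomial in the size of the process and in the effective horizon \cite{Ye2011}, but it can take a number of steps exponential in the length of the data \cite{Fearnley2010,Hollanders2012}. Systems with i.i.d.\ matrices contain Markov jump systems (Remark~\ref{Rem:Markov}), so one might expect the same behavior from them.

In this paper, we show that it does not occur. For positive definite weights and a stabilizing initial gain, the number of steps is at most linear in the state dimension and quadratic in the \emph{logarithm} of the normalized initial cost. The uncertainties need only have finite second moments, and those of the state and input matrices may be mutually dependent. To our knowledge, no bound polynomial in the length of the data was previously available for this iteration, even without uncertainty. The result concerns the classical iteration itself: the underlying design problem is convex and can also be solved by interior-point methods \cite{Boyd1994}.

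The key estimate says that a step either decreases the log-determinant of the cost matrix by a definite amount, or has been taken close to the optimum. This two-phase pattern is familiar from the analysis of Newton's method for self-concordant functions \cite{Nesterov1994}. Polynomial bounds for Newton's method are also known for probabilistic polynomial systems \cite{Etessami2017}, where they rely on nonnegative coefficients that are absent here. Our estimate uses a dyadic decomposition of time, borrowed from the Rademacher--Menshov inequality and from the logarithmic bound on triangular truncation \cite{Kwapien1970}. The deterministic case is treated through spectral factorization, in the spirit of \cite{Wilson1969}, and Szeg\H{o}'s formula.

\subsection*{Paper structure}
Section~\ref{Sec:Problem} introduces the system and the iteration, and Section~\ref{Sec:Existing} recalls their known properties. Section~\ref{Sec:Step} relates the progress of one step to the distance from the optimum. Section~\ref{Sec:Bounds} deduces the iteration bounds. Section~\ref{Sec:Design} removes the need for an initial stabilizing gain. Section~\ref{Sec:Example} gives a lower bound and a comparison with existing estimates, and Section~\ref{Sec:Conclusion} lists the questions that remain open.

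\subsection*{Notation}
We write $\N=\{0,1,\dots\}$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. For $P\succeq0$, we set $|x|_P^2=x^*Px$, where $^*$ is the conjugate transpose. The spectral radius, the largest eigenvalue, the spectral norm and the Frobenius norm are denoted by $\rho(\cdot)$, $\lambda_{\max}(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$. Column stacking is denoted by $\vect$, and $\ln$ is the natural logarithm. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For $\kappa\geq1$ and $\varepsilon\in(0,1/2]$, we use
\[
\Lambda(\kappa):=2+\lceil\log_2(1+\kappa)\rceil\geq3,
\qquad
N_\varepsilon:=\lceil\log_2\log_2(1/\varepsilon)\rceil .
\]

\section{Problem statement}\label{Sec:Problem}
We study the system
\begin{equation}\label{Eq:sys}
x_{k+1}=A(\xi_k)x_k+B(\xi_k)u_k,\qquad x_k\in\R^n,\quad u_k\in\R^m,
\end{equation}
with a deterministic initial state and the stage cost $|x_k|_Q^2+|u_k|_R^2$. The following assumption is in force throughout.

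\begin{assumption}\label{Ass}
The sequence $(\xi_k)_{k\in\N}$ is i.i.d., the entries of $A(\xi_0)$ and $B(\xi_0)$ are square integrable, and $Q\succ0$, $R\succ0$.
\end{assumption}

We omit the argument $\xi_0$ inside expectations. For a gain $K$, let
\[
A_K:=A+BK,\qquad C_K:=Q+K^TRK,\qquad \T_K(P):=\E[A_K^TPA_K].
\]
The operator $\T_K$ preserves the semidefinite order. Its matrix is the transpose of $M(K)=\E[A_K\otimes A_K]$. A gain is called \emph{stabilizing} if $\rho(M(K))<1$, which is equivalent to mean-square stability \cite{Moussa2026}. Its cost matrix is then
\begin{equation}\label{Eq:eval}
P_K:=\sum_{t\geq0}\T_K^t(C_K),
\qquad\text{that is,}\qquad
\big(I-M(K)^T\big)\vect(P_K)=\vect(C_K).
\end{equation}
If an independent zero-mean white noise of covariance $W$ is added to \eqref{Eq:sys}, the stationary covariance $\Sigma_K$ satisfies $\tr(C_K\Sigma_K)=\tr(P_KW)$. A matrix bound on $P_K$ therefore bounds the stationary cost for every $W$.

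For $P\succeq0$, define
\[
H(P):=R+\E[B^TPB],\qquad \K(P):=-H(P)^{-1}\E[B^TPA].
\]
Starting from a stabilizing gain $K_0$, \emph{policy iteration} is the recursion
\begin{equation}\label{Eq:PI}
P_j:=P_{K_j},\qquad K_{j+1}:=\K(P_j),\qquad j\in\N.
\end{equation}
A step consists of solving \eqref{Eq:eval}, which has $n(n+1)/2$ unknowns on the symmetric subspace, and inverting an $m\times m$ matrix. It uses only the second moments of $(A,B)$.

We consider three questions. \textbf{First}, how far from the optimum can a gain be if one step barely improves it? \textbf{Second}, how many steps does \eqref{Eq:PI} need in the worst case? \textbf{Third}, can a comparable guarantee be obtained when no stabilizing gain is known?

\section{Existing results on policy iteration}\label{Sec:Existing}
Define the Riccati operator $\Ric(P):=C_{\K(P)}+\T_{\K(P)}(P)$. Completing the square gives, for all $x$ and $u$,
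\begin{equation}\label{Eq:square}
|x|_Q^2+|u|_R^2+\E|Ax+Bu|_P^2=|x|_{\Ric(P)}^2+|u-\K(P)x|_{H(P)}^2 .
\end{equation}
The next lemma is classical \cite{Hewer1971,Damm2001,Freiling2003}. We include its proof because the identities in it are used later.

\begin{lemma}\label{Lem:Hewer}
Let $K$ be stabilizing, and let $P:=P_K\preceq\kappa Q$. Set
\[
K^+:=\K(P),\qquad H:=H(P),\qquad \T:=\T_{K^+},\qquad S:=P-\Ric(P).
\]
Then $S=(K-K^+)^TH(K-K^+)$, and
\begin{equation}\label{Eq:basic}
0\preceq S\preceq P-Q,\qquad \T(P)\preceq(1-1/\kappa)P .
\end{equation}
The gain $K^+$ is stabilizing, and $P^+:=P_{K^+}$ satisfies
\begin{equation}\label{Eq:D}
D:=P-P^+=\sum_{t\geq0}\T^t(S)\succeq0 .
\end{equation}
The iterates \eqref{Eq:PI} decrease to a matrix $P_\star=\Ric(P_\star)\succeq Q$. It is the cost matrix of the stabilizing gain $K_\star:=\K(P_\star)$, and $P_\star\preceq P_K$ for every stabilizing $K$.
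\end{lemma}

\paragraph*{Proof}
Taking $u=Kx$ in \eqref{Eq:square} and using $P=C_K+\T_K(P)$ gives the formula for $S$. By definition,
\[
P=C_{K^+}+S+\T(P).
\]
This implies \eqref{Eq:basic}. Hence $\T^t(P)\to0$, so $K^+$ is stabilizing, and summing the last identity along the powers of $\T$ gives \eqref{Eq:D}.

The iterates decrease and are bounded below by $Q$, so they converge. Since $S\preceq D$ at each step, the limit is a fixed point of $\Ric$. It then satisfies $P_\star=C_{K_\star}+\T_{K_\star}(P_\star)$, which shows that $K_\star$ is stabilizing with cost matrix $P_\star$. Finally, for any stabilizing $K$, \eqref{Eq:square} gives
\[
P_K-P_\star=\sum_{t\geq0}\T_K^t\big((K-K_\star)^TH(P_\star)(K-K_\star)\big)\succeq0 .
\]
\eop

\section{Progress of one step and distance to the optimum}\label{Sec:Step}
This section keeps the notation of Lemma~\ref{Lem:Hewer}. The progress of the step from $K$ to $K^+$ is measured by
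\[
\delta:=\lambda_{\max}(P^{-1}D),\qquad \tau:=\tr(P^{-1}D),\qquad \delta\leq\tau .
\]
We first bound the remaining error in terms of an induced gain of the closed loop. We then bound this induced gain by $\delta$ and $\tau$.

\subsection{A small-gain estimate}
An input $v$ is called \emph{adapted} if $v_k$ is a function of $\xi_0,\dots,\xi_{k-1}$. We apply $u_k=K^+x_k+v_k$ to \eqref{Eq:sys} and write
\[
\|v\|_H^2:=\sum_{k\geq0}\E|v_k|_H^2,\qquad \|x\|_S^2:=\sum_{k\geq0}\E|x_k|_S^2 .
\]
For an adapted square-integrable input, $(x_k,u_k)$ is independent of $\xi_k$, so \eqref{Eq:square} gives
\begin{equation}\label{Eq:balance}
\E|x_k|_Q^2+\E|u_k|_R^2+\E|x_k|_S^2+\E|x_{k+1}|_P^2=\E|x_k|_P^2+\E|v_k|_H^2 .
\end{equation}
Let $h$ be the smallest constant such that $\|x\|_S^2\leq h\|v\|_H^2$ for $x_0=0$ and all adapted $v$ with $\|v\|_H<\infty$.

\begin{lemma}\label{Lem:gain}
If $h<1$, then $P^+-P_\star\preceq\dfrac{h}{1-h}\,D$.
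\end{lemma}

\paragraph*{Proof}
Fix $x_0$, and let $x$ be the trajectory under the optimal gain $K_\star$. It corresponds to the input $v_k=(K_\star-K^+)x_k$, which is adapted and satisfies $\|v\|_H<\infty$. Summing \eqref{Eq:balance} over $k$ gives
\[
|x_0|_{P_\star}^2=|x_0|_P^2+\|v\|_H^2-\|x\|_S^2 .
\]
Split $x$ into the free response under $K^+$ and the response to $v$ from the zero state. By \eqref{Eq:D}, the seminorm $\|\cdot\|_S$ of the former equals $|x_0|_D$. That of the latter is at most $\sqrt h\,\|v\|_H$. Therefore,
\[
|x_0|_{P_\star}^2\geq|x_0|_P^2+\min_{s\in\R}\Big(s^2-\big(|x_0|_D+\sqrt h\,s\big)^2\Big)
=|x_0|_P^2-\frac{|x_0|_D^2}{1-h}.
\]
Thus $P-P_\star\preceq D/(1-h)$, and subtracting $D$ proves the claim.
\eop

\subsection{A dyadic bound on the induced gain}
The matrix $D$ describes free responses, whereas $h$ describes forced ones. Adding the responses to individual input samples by the triangle inequality would lose a power of the horizon $\kappa$. However, by \eqref{Eq:balance}, a whole interval of inputs produces a state whose energy is at most the energy of these inputs. We can therefore add the responses to intervals of doubling lengths instead.

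For $\ell\in\N$, define
\[
D_\ell:=\sum_{t=2^\ell-1}^{2^{\ell+1}-2}\T^t(S),\qquad \delta_\ell:=\lambda_{\max}(P^{-1}D_\ell).
\]
These ranges of $t$ partition $\N$. Hence $\sum_\ell D_\ell=D$, and
\begin{equation}\label{Eq:sumdelta}
\delta_\ell\leq\delta,\qquad \sum_{\ell\geq0}\delta_\ell\leq\sum_{\ell\geq0}\tr(P^{-1}D_\ell)=\tau .
\end{equation}

\begin{lemma}\label{Lem:dyadic}
The induced gain satisfies $\sqrt h\leq\sqrt2\sum_{\ell\geq0}\sqrt{\delta_\ell}$.
\end{lemma}

\paragraph*{Proof}
Let $x_0=0$ and let $v$ be adapted. The sample $v_{s-1}$ first affects the state at time $s$, which we call its arrival time. Set $w_s:=\E|v_{s-1}|_H^2$ for $s\geq1$, and $w_s:=0$ for $s\leq0$.

For an interval $I$ of integers, let $x^I$ be the response from the zero state to the samples that arrive in $I$, for the same realization of $\xi$. We extend it by zero to negative times. Let $b$ be the right endpoint of $I$. Applying \eqref{Eq:balance} to $x^I$ and dropping nonnegative terms gives
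\begin{equation}\label{Eq:passive}
\E|x_b^I|_P^2\leq\sum_{s\in I}w_s .
\end{equation}
After time $b$, the response $x^I$ is free, and $x_b^I$ is independent of $\xi_b,\xi_{b+1},\dots$. Consequently,
\begin{equation}\label{Eq:free}
\E|x_k^I|_S^2=\E|x_b^I|^2_{\T^{k-b}(S)},\qquad k\geq b .
\end{equation}

For $k,\ell\in\N$, define
\[
b_\ell(k):=2^\ell\big(\lfloor k/2^\ell\rfloor-1\big)+1,
\qquad
I_\ell(k):=\{s:\ b_{\ell+1}(k)<s\leq b_\ell(k)\}.
\]
We have $b_0(k)=k$ and $b_\ell(k)-b_{\ell+1}(k)\in\{2^\ell,2^{\ell+1}\}$. For fixed $k$, the intervals $I_\ell(k)$ therefore partition the integers $s\leq k$. By linearity,
\[
x_k=\sum_{\ell\geq0}y_k^{\ell},\qquad y_k^{\ell}:=x_k^{I_\ell(k)},
\]
and only finitely many terms are nonzero.

Fix $\ell$, and let $k$ range over a block $\{i2^\ell,\dots,(i+1)2^\ell-1\}$ with $i\in\N$. On this block, the interval $I=I_\ell(k)$ and its right endpoint $b=(i-1)2^\ell+1$ do not depend on $k$. Moreover, $k-b$ ranges exactly over $\{2^\ell-1,\dots,2^{\ell+1}-2\}$. By \eqref{Eq:free} and \eqref{Eq:passive},
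\[
\sum_{k=i2^\ell}^{(i+1)2^\ell-1}\E|y_k^{\ell}|_S^2=\E|x_b^I|_{D_\ell}^2\leq\delta_\ell\sum_{s\in I}w_s .
\]
The intervals associated with successive blocks have length at most $2^{\ell+1}$, and their right endpoints are $2^\ell$ apart. Each $s$ thus belongs to at most two of them. Summing over $i$ gives $\|y^{\ell}\|_S^2\leq2\delta_\ell\|v\|_H^2$. The triangle inequality over $\ell$ completes the proof.
\eop

\subsection{The one-step estimate}
The two lemmas answer the first question of Section~\ref{Sec:Problem}.

\begin{theorem}\label{Thm:step}
Let Assumption~\ref{Ass} hold, let $K$ be stabilizing with $P=P_K\preceq\kappa Q$, and set
\[
\theta:=\min\{4\Lambda\tau,\ 2\Lambda^2\delta\},\qquad \Lambda:=\Lambda(\kappa).
\]
If $\theta\leq1/2$, then
\begin{equation}\label{Eq:step}
P^+-P_\star\preceq2\theta\,(P-P^+),\qquad P-P_\star\preceq2\,(P-P^+).
\end{equation}
\end{theorem}

\paragraph*{Proof}
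By \eqref{Eq:basic} and \eqref{Eq:D},
\[
D_\ell\preceq\T^{2^\ell-1}(D)\preceq\delta\,\T^{2^\ell-1}(P)\preceq\delta\,e^{-(2^\ell-1)/\kappa}P .
\]
Let $J:=\Lambda-2$, so that $2^J\geq\kappa+1$. For $\ell=J+i$ with $i\in\N$, we have $2^\ell-1\geq2^i\kappa$. Hence
\[
\sum_{\ell\geq J}\sqrt{\delta_\ell}\leq\sqrt\delta\sum_{i\geq0}e^{-2^{i-1}}\leq\sqrt{2\delta}.
\]
Together with \eqref{Eq:sumdelta}, this gives $\sum_\ell\sqrt{\delta_\ell}\leq\Lambda\sqrt\delta$. By the Cauchy--Schwarz inequality, it also gives
\[
\sum_{\ell\geq0}\sqrt{\delta_\ell}\leq\sqrt{J+2}\,\Big(\sum_{\ell<J}\delta_\ell+\delta\Big)^{1/2}\leq\sqrt{2\Lambda\tau}.
\]
Lemma~\ref{Lem:dyadic} now yields $h\leq\theta$, and Lemma~\ref{Lem:gain} yields the first inequality in \eqref{Eq:step}. The second follows by adding $P-P^+$ to both sides.
\eop

\begin{remark}
The quantity $\theta$ is computed from two consecutive iterates. Theorem~\ref{Thm:step} is therefore also a stopping rule, which certifies near-optimality without knowledge of $P_\star$.
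\end{remark}

\section{Iteration bounds}\label{Sec:Bounds}
For a stabilizing gain with cost matrix $P$, define
\[
\Psi(P):=\ln\det P-\ln\det P_\star\geq0 .
\]
Since $-\ln(1-d)\geq d$ for $0\leq d<1$, each step satisfi es
\begin{equation}\label{Eq:decrease}
\Psi(P)-\Psi(P^+)=-\ln\det(I-P^{-1}D)\geq\tau .
\end{equation}

\subsection{Systems with i.i.d.\ uncertainties}
The following theorem is the main result of the paper.

\begin{theorem}\label{Thm:main}
Let Assumption~\ref{Ass} hold, let $K_0$ be stabilizing with $P_0\preceq\kappa Q$, and let $\varepsilon\in(0,1/2]$. The iterates \eqref{Eq:PI} satisfy $P_\star\preceq P_j\preceq(1+\varepsilon)P_\star$ for every
\[
j\geq18\,\Lambda(\kappa)\,\Psi(P_0)+N_\varepsilon .
\]
In particular, this holds for every $j\geq18\,n\,\Lambda(\kappa)\ln\kappa+N_\varepsilon$.
\end{theorem}

\paragraph*{Proof}
The iterates decrease, so Theorem~\ref{Thm:step} applies at every step with $\Lambda=\Lambda(\kappa)$. Let $D_{(j)}:=P_j-P_{j+1}$ and $\tau_j:=\tr(P_j^{-1}D_{(j)})$. By \eqref{Eq:decrease}, $\sum_j\tau_j\leq\Psi(P_0)$. There is therefore an index $j_0\leq18\Lambda\Psi(P_0)$ such that $\tau_{j_0}\leq1/(18\Lambda)$.

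Suppose that $\tau_j\leq1/(18\Lambda)$. Theorem~\ref{Thm:step} gives
\[
D_{(j+1)}\preceq P_{j+1}-P_\star\preceq8\Lambda\tau_jD_{(j)} .
\]
Since $P_{j+1}\succeq(1-\tau_j)P_j$, it follows that
\[
\tau_{j+1}\leq\frac{8\Lambda\tau_j^2}{1-\tau_j}\leq9\Lambda\tau_j^2 .
\]
By induction, $9\Lambda\tau_{j_0+i}\leq2^{-2^i}$ for all $i\in\N$.

For $j=j_0+N_\varepsilon$, we obtain $\tau_j\leq\varepsilon/27$. The second inequality in \eqref{Eq:step} gives $(1-2\tau_j)P_j\preceq P_\star$, and hence $P_j\preceq(1+\varepsilon)P_\star$. Later iterates satisfy the same bound by monotonicity. Finally, $P_0\preceq\kappa Q\preceq\kappa P_\star$ implies $\Psi(P_0)\leq n\ln\kappa$.
\eop

The bound does not involve the number of inputs or of uncertain parameters. The system and the law of $\xi_0$ enter it only through $n$ and $\kappa$.

\begin{remark}\label{Rem:Markov}
Theorem~\ref{Thm:main} covers Markov jump systems with $N$ observed modes $(A_i,B_i)$, transition probabilities $p_{ii'}$ and positive definite weights. Stack one state $x^i$ and one input $u^i$ per mode. At each time, draw a pair $(i,i')$ with probability $p_{ii'}/N$, place $\sqrt N(A_ix^i+B_iu^i)$ in block $i'$, and set the other blocks to zero. This system has i.i.d.\ matrices. For block-diagonal weights and a block-diagonal initial gain, \eqref{Eq:PI} is exactly policy iteration for the coupled Riccati equations. The bound applies with $n$ replaced by $nN$.
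\end{remark}

In exact arithmetic, the number of digits of the gains can grow quickly. The next corollary shows that they may be rounded.

\begin{corollary}\label{Cor:round}
Under the hypotheses of Theorem~\ref{Thm:main}, set
\[
\Lambda':=\Lambda(2\kappa),\qquad
N:=\lceil16n\Lambda'\ln\kappa\rceil+\lceil6\ln(2/\varepsilon)\rceil,\qquad
\nu:=\min\Big\{\frac1{2N},\frac{\varepsilon}{32n\Lambda'}\Big\},
\]
and $\alpha:=\nu/(2\kappa+1)$. In \eqref{Eq:PI}, take $K_{j+1}=\K(P_j)+E_j$, where $E_j^TH(P_j)E_j\preceq\alpha^2Q$. Then $K_0,\dots,K_N$ are stabilizing and $P_N\preceq(1+\varepsilon)P_\star$.

If $Q$, $R$, $K_0$ and the second moments of $(A,B)$ are rational, policy iteration with suitably rounded gains thus reaches accuracy $\varepsilon$ in time polynomial in their binary length and in $\log(1/\varepsilon)$.
\end{corollary}

\paragraph*{Proof}
Suppose that $K_j$ is stabilizing and that $P_j\preceq2\kappa Q$. Let $\tilde P$ be the cost matrix of $\K(P_j)$, and let $\tilde S:=\tilde P-\Ric(\tilde P)\preceq(2\kappa-1)Q$. Note that $H(\tilde P)\preceq H(P_j)$. We apply \eqref{Eq:square} at $\tilde P$, use the formula for $\tilde S$ in Lemma~\ref{Lem:Hewer}, and bound the cross term by Young's inequality. This gives
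\[
C_{K_{j+1}}+\T_{K_{j+1}}(\tilde P)\preceq\Ric(\tilde P)+(1+\alpha)\tilde S+(1+\alpha^{-1})\alpha^2Q\preceq\tilde P+\nu Q .
\]
Hence $K_{j+1}$ is stabilizing and $P_{j+1}\preceq\tilde P/(1-\nu)$. By induction, $P_j\preceq(1-\nu)^{-j}P_0\preceq2P_0$ for $j\leq N$.

Let $g(s):=\min\{1/(8\Lambda'),\,s/3\}$, and let $\tau$ be the progress of the exact step from $K_j$. If $\tau\leq1/(8\Lambda')$, then \eqref{Eq:step} gives $\Psi(P_j)\leq-\ln\det(I-2P_j^{-1}D)\leq3\tau$. Thus $\tau\geq g(\Psi(P_j))$ in all cases, and \eqref{Eq:decrease} yields
\[
\Psi(P_{j+1})\leq\Psi(P_j)-g(\Psi(P_j))+2n\nu,\qquad 2n\nu\leq\tfrac12g(\varepsilon/2).
\]
As long as $\Psi>\varepsilon/2$, each step decreases $\Psi$ by at least $\min\{1/(16\Lambda'),\Psi/6\}$. Once $\Psi\leq\varepsilon/2$, this inequality persists, because $s-g(s)$ is increasing. Therefore $\Psi(P_N)\leq\varepsilon/2$, and $P_N\preceq e^{\varepsilon/2}P_\star\preceq(1+\varepsilon)P_\star$.

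For rational data, Cramer's rule applied to \eqref{Eq:eval} shows that $\kappa=\tr(Q^{-1}P_0)$ has polynomial length. The bounds $H(P_j)\preceq2H(P_0)$ and $K_j^TRK_j\preceq2P_0$ show that polynomially many digits suffice for each rounded gain. Each of the $N$ steps then consists of exact linear algebra on data of polynomial length.
\eop

\subsection{Systems with deterministic matrices}
In the setting originally considered by Hewer, the state dimension can be removed from the bound. The relevant potential is now the log-determinant of the $m\times m$ matrix $H(P)$, and it decreases geometrically.

\begin{theorem}\label{Thm:det}
Under the hypotheses of Theorem~\ref{Thm:main}, suppose in addition that $A$ and $B$ are deterministic. Let $\varphi_j:=\ln\det H(P_j)-\ln\det H(P_\star)$. Then
\begin{equation}\label{Eq:geometric}
\varphi_{j+1}\leq\Big(1-\frac1{1+\ln\kappa}\Big)\varphi_j,\qquad j\in\N .
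\end{equation}
Moreover, with $\Lambda=\Lambda(\kappa)$, we have $P_j\preceq(1+\varepsilon)P_\star$ for every
\[
j\geq1+\big\lceil(1+\ln\kappa)\ln\big(m\kappa^7(20\Lambda)^4\big)\big\rceil+N_\varepsilon .
\]
\end{theorem}

\paragraph*{Proof}
Apply the notation of Lemma~\ref{Lem:Hewer} to $K=K_j$. For $|z|=1$, define
\[
F(z):=(zI-A_{K^+})^{-1}B,\qquad
\Phi(z):=F^*QF+(I+K^+F)^*R\,(I+K^+F).
\]
For a complex vector $v$, the pair $x=Fv$, $u=K^+x+v$ satisfies $Ax+Bu=zx$. We insert it into \eqref{Eq:square}, first at $P$ and then at $P_\star$. Since $|z|=1$, we obtain
\begin{equation}\label{Eq:popov}
\Phi=H-F^*SF=Z^*H(P_\star)Z,\qquad Z:=I+(K^+-K_\star)F .
\end{equation}
Let $\langle\cdot\rangle$ denote the mean over the unit circle. Parseval's identity and \eqref{Eq:D} give
\[
\langle\Phi\rangle=H-B^TDB=H(P^+).
\]
Next, $\det Z(z)=\det(zI-A_{K_\star})/\det(zI-A_{K^+})$ is a ratio of monic polynomials whose zeros lie in the open unit disc. Jensen's formula gives $\langle\ln|\det Z|\rangle=0$, and hence Szeg\H{o}'s formula
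\[
\langle\ln\det\Phi\rangle=\ln\det H(P_\star).
\]
By \eqref{Eq:basic}, $F^*SF\preceq(\kappa-1)F^*QF\preceq(\kappa-1)\Phi$. By \eqref{Eq:popov}, the eigenvalues of $H^{-1}\Phi$ therefore lie in $[1/\kappa,1]$. On this interval, convexity gives $-\ln s\leq(1+\ln\kappa)(1-s)$. Consequently,
\begin{align*}
\varphi_j=-\big\langle\ln\det(H^{-1}\Phi)\big\rangle
&\leq(1+\ln\kappa)\tr\big(I-H^{-1}H(P^+)\big)\\
&\leq(1+\ln\kappa)(\varphi_j-\varphi_{j+1}),
\end{align*}
which proves \eqref{Eq:geometric}.

We now pass from $\varphi_j$ to the cost matrix. The induced gain $h$ is that of the convolution with $G_t:=S^{1/2}A_{K^+}^tBH^{-1/2}$, so $\sqrt h\leq\sum_t\|G_t\|$. On the one hand,
\[
\sum_{t\geq0}\|G_t\|_F^2=\tr(H^{-1}B^TDB)\leq\varphi_j-\varphi_{j+1}\leq\varphi_j .
\]
On the other hand, \eqref{Eq:basic} and $B^TPB\preceq H$ give $\|G_t\|^2\leq e^{-t/\kappa}$. Taking the geometric mean of the two bounds yields
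\[
\sqrt h\leq\varphi_j^{1/4}\sum_{t\geq0}e^{-t/(4\kappa)}\leq5\kappa\,\varphi_j^{1/4}.
\]
Let $j_1$ be the ceiling in the statement. Since $\varphi_0\leq m\ln\kappa\leq m\kappa$, inequality \eqref{Eq:geometric} gives $\varphi_{j_1}\leq\kappa^{-6}(20\Lambda)^{-4}$. At step $j_1$, we thus have $h\leq1/(16\kappa\Lambda^2)$. Lemma~\ref{Lem:gain} and $D\preceq\kappa P_\star$ then imply
\[
\eta_{j_1+1}\leq\frac1{8\Lambda^2},\qquad\text{where }\ \eta_j:=\lambda_{\max}(P_\star^{-1}P_j)-1 .
\]
At any step $j$, we have $D\preceq\eta_jP_\star$ and hence $\delta\leq\eta_j$. Theorem~\ref{Thm:step} therefore gives $\eta_{j+1}\leq4\Lambda^2\eta_j^2$ for $j>j_1$. It follows that $4\Lambda^2\eta_{j_1+1+i}\leq2^{-2^i}$, and we take $i=N_\varepsilon$.
\eop

\section{Covariance-stabilizing design without an initial gain}\label{Sec:Design}
We return to i.i.d.\ matrices and to the design problem of \cite{Moussa2026}, where no stabilizing gain is given. Existing initializations use a sequence of discounted problems \cite{Lamperski2020,Perdomo2021} or, for continuous-time stochastic systems, spectrum assignment \cite{Cao2026}. Since the initial cost enters Theorem~\ref{Thm:main} only through its logarithm, we can instead start from a very expensive artificial controller, as in the big-$M$ method of linear programming.

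For $\mu>0$, consider the system with an artificial input $r_k\in\R^n$,
\begin{equation}\label{Eq:aug}
x_{k+1}=A(\xi_k)(x_k-r_k)+B(\xi_k)u_k,
\end{equation}
and the stage cost $|x_k|_Q^2+|u_k|_R^2+\mu|r_k|_Q^2$. The feedback $u_k=0$, $r_k=x_k$ sends the state to zero in one step, and its cost matrix is $(1+\mu)Q$. A \emph{run at price $\mu$} applies
\[
\big\lceil18\,n\,\Lambda(1+\mu)\ln(1+\mu)\big\rceil
\]
steps of policy iteration to \eqref{Eq:aug}, starting from this feedback. It returns a feedback $u_k=Kx_k$, $r_k=Vx_k$ and its cost matrix $P$. The run is \emph{accepted} if
\[
16\,a\,\beta^3\leq\mu,\qquad\text{where}\quad
a:=\lambda_{\max}\big(Q^{-1}\E[A^TQA]\big),\quad \beta:=\lambda_{\max}(Q^{-1}P).
\]

\begin{theorem}\label{Thm:design}
Let Assumption~\ref{Ass} hold. Perform runs at the prices $\mu=2^{2^i}$, $i=0,1,\dots$, until one is accepted. This procedure stops if and only if \eqref{Eq:sys} has a stabilizing gain, and the gain $K$ of the accepted run satisfies $\rho(M(K))<1$.

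In that case, let $\gamma:=\lambda_{\max}(Q^{-1}P_\star)$ and $\varepsilon\in(0,1/2]$. Continuing with \eqref{Eq:PI} from $K$ gives a cost matrix at most $(1+\varepsilon)P_\star$ after
\[
O\big(n\log^2(2+a+\gamma)\big)+N_\varepsilon
\]
steps in total, including all runs.
\end{theorem}

\paragraph*{Proof}
Any run satisfies
\[
P=C_K+\mu V^TQV+\E\big[(A_K-AV)^TP(A_K-AV)\big].
\]
Since $P\preceq\beta Q$, it follows that
\[
\E|(A_K-AV)x|_P^2\leq\Big(1-\frac1\beta\Big)|x|_P^2,
\qquad
\E|AVx|_P^2\leq\beta a|Vx|_Q^2\leq\frac{\beta a}{\mu}|x|_P^2 .
\]
If the run is accepted, then $\sqrt{\beta a/\mu}\leq1/(4\beta)$. The triangle inequality gives
\[
\big(\E|A_Kx|_P^2\big)^{1/2}\leq\Big(1-\frac1{2\beta}+\frac1{4\beta}\Big)|x|_P .
\]
Thus $\T_K(P)\preceq(1-1/(4\beta))P$, and $K$ stabilizes \eqref{Eq:sys}. Since $C_K\preceq P$, we also have $P_K\preceq4\beta P\preceq4\beta^2Q$.

Conversely, suppose that \eqref{Eq:sys} has a stabilizing gain. The feedback $u_k=K_\star x_k$, $r_k=0$ has cost matrix $P_\star$ for \eqref{Eq:aug}, so the optimal cost matrix of \eqref{Eq:aug} is at most $P_\star$. Theorem~\ref{Thm:main} with $\varepsilon=1/2$ gives $\beta\leq3\gamma/2$ in every run. A run is therefore accepted as soon as $\mu\geq54a\gamma^3$, and the last price is at most $\max\{2,(54a\gamma^3)^2\}$.

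Run $i$ takes $O(n4^i)$ steps, so all runs together take $O(n\log^2(2+a+\gamma))$ steps. The accepted gain satisfies $P_K\preceq9\gamma^2Q$, and it remains to apply Theorem~\ref{Thm:main} with $\kappa=9\gamma^2$.
\eop

The proof also shows that a rejected run is informative: either no stabilizing gain exists, or $54a\gamma^3>\mu$.

\section{Lower bound and comparison}\label{Sec:Example}
The dependence on $\kappa$ cannot be removed, even for a scalar system.

\begin{proposition}\label{Prop:lower}
Let $A=B=R=1$, $Q=q\in(0,1]$ and $K_0=-1$, so that $P_0=\kappa Q$ with $\kappa=1+1/q$. If $P_j\leq2P_\star$, then $j\geq\frac12\log_2\kappa-4$.
\end{proposition}

\paragraph*{Proof}
The iteration reads
\[
P_{j+1}=\frac{q(1+P_j)^2+P_j^2}{P_j(P_j+2)}\geq\frac{P_j}{P_j+2}.
\]
Hence $1+1/P_{j+1}\leq2(1+1/P_j)$, and $P_0\geq1$ gives $P_j\geq2^{-j-1}$. The optimum satisfies $P_\star^2=q(1+P_\star)$, so $P_\star\leq2\sqrt q$. The inequality $P_j\leq2P_\star$ therefore requires $j\geq\frac12\log_2(1/q)-3$. The claim follows from $\kappa\leq2/q$.
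\eop

This example also compares the different estimates. The optimal closed loop is $1/(1+P_\star)$, so the covariance ratio that governs the bound of \cite{Fazel2018} equals
\[
\frac1{1-(1+P_\star)^{-2}}\geq\frac1{2P_\star}\geq\frac1{4\sqrt q}.
\]
At a fixed accuracy, that bound is at least of order $\sqrt\kappa$. Theorem~\ref{Thm:main} gives $O(\log^2\kappa)$, and Proposition~\ref{Prop:lower} gives $\Omega(\log\kappa)$.

The procedure of Section~\ref{Sec:Design} differs from the sufficient LMI of \cite{Moussa2026} in that it succeeds for every stabilizable system. In particular, it reaches the same maximal noise variances as the necessary and sufficient condition of \cite{Hosoe2019}, while solving only linear equations with at most $n(n+1)/2$ or $n+m$ unknowns. We make no claim about measured running times, and the constants in the bounds have not been optimized.

\section{Discussion \& Conclusion}\label{Sec:Conclusion}
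For discrete-time systems with i.i.d.\ square-integrable matrices and positive definite weights, policy iteration started from a stabilizing gain needs a number of steps that is polynomial in the state dimension and in the logarithm of the normalized initial cost. With rational data and rounded gains, it is a polynomial-time algorithm. The reason is Theorem~\ref{Thm:step}: a small improvement cannot be followed by a large one, however close the system is to mean-square instability, once smallness is measured against the logarithm of the horizon.

A gap remains between the lower bound $\Omega(\log\kappa)$ and the upper bound $O(n\log^2\kappa)$. In particular, we do not know whether the factor $n$, which is absent for deterministic matrices, is needed under multiplicative noise. Continuous-time systems, singular weights, and policy evaluation from sampled trajectories are not treated here.

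\end{document}
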